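\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FB}{\mathtt{FB}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Wel}{\mathtt{Wel}}
\newcommand{\Rev}{\mathtt{Rev}}
\newcommand{\SPro}{\mathtt{SPro}}
\newcommand{\BPro}{\mathtt{BPro}}
\newcommand{\SSam}{\mathtt{SellerSample}}
\newcommand{\BSam}{\mathtt{BuyerSample}}
\newcommand{\RO}{\mathtt{RO}}

\title{Efficiency without Generalization:\\ Bilateral Trade with Lattices of Personalized Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
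\maketitle

\begin{abstract}
Deng, Mao, Sivan, Wang, and Wu (2025) showed that bilateral trade remains approximately efficient when the agent making the offer fits a single price to samples. We ask what happens when she fits a whole pricing rule, which maps her counterpart's features to a price. Such a rule can overfit, and no fixed number of samples suffices to learn a profitable one.

We show that efficiency can survive with no bound on the complexity of the rules. We assume that they form a complete lattice containing the uniform prices, as the monotone and the Lipschitz rules do in any dimension. For every fixed sample size, the lowest empirically optimal rule has expected welfare at least half the optimal revenue of the class, and one half is tight. With independent values, letting a random side price in this way yields a $1/(2e)$ fraction of the first-best gains from trade. An $\Omega(c^2)$ fraction remains when the agents stop sampling adaptively and earn only a $c$-fraction of the best empirical profit, provided that they extend the prices paid in the sample in the lowest admissible way. No constant guarantee holds if either lattice operation, or the lowest extension, is dropped. The proofs use a leave-one-out matching argument and a randomized exploration of the sample.
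\end{abstract}

\section{Introduction}

\subsection{Bilateral Trade through Delegated Pricing}

A seller can supply one item at a private cost $v_s$, and a buyer has a private value $v_b$ for it. Trading exactly when $v_b>v_s$ would produce the \emph{first-best} gains from trade, $\FB=\E[(v_b-v_s)^+]$. Myerson and Satterthwaite \cite{MS83} proved that this is in general incompatible with incentives, voluntary participation, and a balanced budget.

When the values are independent, a constant fraction of $\FB$ is attainable by a simple procedure: toss a coin, and let the winner make a take-it-or-leave-it offer. This was first shown in \cite{DMSW22}. After improvements in \cite{Fei22,Jo26}, Bei, Wu, and Zhou \cite{BWZ26} raised the fraction to $1/e$. In these results the offerer knows the distribution of the other side.

Deng, Mao, Sivan, Wang, and Wu \cite{DMSWW25} removed that assumption. Their offerer collects samples, stops when she likes, and posts a price earning at least a $c$-fraction of the best empirical profit. The better of the two delegations still obtains $c\cdot\FB/25.2$. Their central idea, on which this article builds, is to compare the \emph{welfare} of the learned price with the optimal \emph{revenue}.

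\subsection{Personalized Pricing with Sample Access}

A firm with data usually knows more than a list of past values. Each record carries features, such as a location, a purchase history, or the bundle requested, and the firm fits a function from features to prices. Law and incentives restrict this function. Similar customers must receive similar prices, a smaller bundle cannot cost more than a larger one, and no customer should gain by posing as another.

These restrictions leave an infinite-dimensional class. The fitted rule may have a free parameter for every sample, so its performance on the data need not resemble its performance in the market. Even with values in $[1,K]$, no fixed number of samples guarantees more than an $O(1/\log K)$ fraction of the optimal revenue (Proposition~\ref{prop:limits}). Overfitting also threatens efficiency, since a high price charged to one sample may force high prices on many buyers who were never seen. The random-walk analysis of \cite{DMSWW25} does not apply, because it uses the fact that the sets of buyers served by different prices are nested. This leads to our question.
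\begin{quote}
Can trade be approximately efficient when prices are fitted in a class too rich to be learned?
\end{quote}

\subsection{Our Results}

It can, under two conditions. First, the admissible rules form a \emph{pricing lattice}: they include the uniform prices and are closed under pointwise suprema and infima. Each restriction above defines such a class. Second, the chosen rule is \emph{anchored}: it is the lowest admissible rule consistent with the prices paid by the samples who buy. Anchoring is a behavioral assumption, but it never reduces empirical profit. It extends the convention in \cite{DMSWW25} that a seller who has seen no value above her cost prices at cost.

Our first result (Theorem~\ref{thm:exact}) is the following.
\begin{quote}
For every pricing lattice, every distribution, and every fixed number of samples, the lowest empirical revenue maximizer has expected welfare at least half the optimal revenue of the lattice. The constant is tight.
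\end{quote}
There is no dependence on dimension or on any measure of complexity. The benchmark can even be raised to the expected \emph{in-sample} optimal revenue with one more sample, a quantity that overfitting inflates.

Our second result (Theorem~\ref{thm:robust}) allows the full range of sampling behavior in \cite{DMSWW25}. In any pricing lattice, the agent may stop adaptively and choose any anchored rule that earns a $c$-fraction of the empirical optimum. The expected welfare is then an $\Omega(c^2)$ fraction of the optimal revenue of the lattice.

For bilateral trade with independent values, these two results give $\FB/(2e)$ and $\Omega(c^2)\cdot\FB$, respectively (Theorem~\ref{thm:main}). The same bounds hold for correlated values if the values are independent given the features and the lattices contain the truly optimal rules. The agents do not have to learn those rules.

Finally, no constant guarantee holds without anchoring, or for classes closed under only one of the two lattice operations (Proposition~\ref{prop:limits}).

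The model of \cite{DMSWW25} corresponds to the smallest pricing lattice, which contains only uniform prices. There, our factor $2e\approx5.44$ improves on $25.2$ when the sample size is fixed and the lowest empirically optimal price is used. For adaptive or approximate behavior with uniform prices, their bound is better than ours. We have not optimized the very small constant in $\Omega(c^2)$, and we do not know whether the exponent $2$ is necessary.

\subsection{Further Related Work}

\paragraph{Bilateral Trade with Data.}
Recent work studies a broker with a single sample \cite{HPS26} and the sample complexity of the second-best mechanism \cite{SLW26}. Features appear in online bilateral trade \cite{GBCCP24,CBC26}, where a platform sets prices to minimize regret under a structural model of the values. In our setting a self-interested trader sets the prices, and the guarantee holds at each sample size.

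\paragraph{Personalized Pricing.}
Devanur, Huang, and Psomas \cite{DHP16} and Xie, Zhu, and Shishkin \cite{XZS22} study learning prices with a one-dimensional feature. The latter also give convergence rates for welfare under smoothness assumptions. Chen, Sturt, and Xie \cite{CSX24} show that feature manipulation can make the empirical optimum asymptotically consistent. These results describe when learning succeeds, whereas ours also apply when it fails. Pairwise constraints on prices were studied by Alon, Mansour, and Tennenholtz \cite{AMT13}, and as a fairness requirement by Das et al.\ \cite{DDGJG22}.

\paragraph{Techniques.}
Anchored rules are a form of McShane's extension \cite{McS34} and of the closure algorithm in learning theory \cite{HSW90}. We use the leave-one-out principle (see \cite{HLW94}) and Topkis's comparison argument on lattices \cite{Top78}. The exploration in Section~\ref{sec:robust} draws on Tukey's statistically equivalent blocks \cite{Tuk47}. Our conclusion resembles benign overfitting \cite{BLLT20}, except that the objective being optimized need not generalize at all.

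\section{Preliminaries}

\subsection{Bilateral Trade with Features}

An instance is a joint distribution of $(x,v_s,v_b)$. The feature $x$ lies in a set $X$ and is seen by the offerer. The values are private, nonnegative, and have finite means. Write $v=v_b-v_s$.

A \emph{rule} is a function $p:X\to[0,\infty]$ giving the margin that the offerer demands. A seller using $p$ asks $v_s+p(x)$, and a buyer using $p$ offers $v_b-p(x)$. In both cases trade occurs exactly when $v\ge p(x)$, and the offerer then earns $p(x)$.

Fix the offerer's own value, and let $F$ be the conditional law of $(x,v)$. She faces the problem of a seller with zero cost whose buyer is drawn from $F$, and we use that language for both sides. Define
\[
\Rev(p)=\E_F\big[p(x)\,\ind{v\ge p(x)}\big],\qquad
\Wel(p)=\E_F\big[v\,\ind{v\ge p(x)}\big].
\]
We say that $(x,v)$ \emph{buys} under $p$ if $v\ge p(x)$, and that it is \emph{excluded} otherwise.

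\subsection{Pricing Lattices}

\begin{definition}[Pricing lattice]
A set $\cP$ of rules is a \emph{pricing lattice} if it contains all constant rules, and the pointwise supremum and infimum of each of its nonempty subsets. Its optimal revenue is $\Rev^*=\sup_{p\in\cP}\Rev(p)$.
\end{definition}

For any $d:X\times X\to[0,\infty]$, the rules satisfying
\[
p(x)\le p(y)+d(x,y)\qquad\text{for all }x,y
\]
form a pricing lattice. The choice $d=0$ gives uniform prices, and a metric gives the Lipschitz rules. Values in $\{0,\infty\}$ give market segmentations and monotone rules on partial orders, including monotone bundle prices for a single-minded buyer. If $d(x,y)$ is the cost for $x$ of posing as $y$, we obtain all manipulation-proof rules. Intersections of pricing lattices are pricing lattices, so restrictions can be combined.

For $x\in X$ and $0\le t<\infty$, let
\[
g_{x,t}=\inf\{p\in\cP: p(x)\ge t\}.
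\]
This rule records the prices forced on everyone by charging $t$ at $x$. For the Lipschitz rules, $g_{x,t}(y)=(t-d(x,y))^+$. We use three properties.
\begin{itemize}
\item[(G1)] $g_{x,t}\in\cP$, $\;g_{x,t}(x)=t$, and $g_{x,t}\le t$ everywhere.
\item[(G2)] If $p\in\cP$ and $p(x)\ge t$, then $p\ge g_{x,t}$.
\item[(G3)] $g_{x,t}(y)$ is nondecreasing and left-continuous in $t$.
\end{itemize}
Left-continuity holds because $\sup_{s<t}g_{x,s}$ belongs to $\cP$ and equals $t$ at $x$. The rest follows from the definition and from the constant $t$ being in $\cP$.

Throughout, $X$ is a standard Borel space, the map $(x,t,y)\mapsto g_{x,t}(y)$ and the agents' strategies are assumed measurable, and $\Rev^*$ ranges over measurable rules.

\subsection{Agents' Behavior with Sample Access}

The offerer sees i.i.d.\ samples $(x_1,v_1),(x_2,v_2),\dots$ from $F$. Given her own value, they are independent of the trade at hand. When the feature and her counterpart's value are jointly independent of her own value, this amounts to sampling the other side of the market. Let $S_k$ denote the first $k$ samples. For a finite sample $S$, put
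\[
R_S(p)=\sum_{i\in S}p(x_i)\,\ind{v_i\ge p(x_i)},\qquad \OPT(S)=\sup_{p\in\cP}R_S(p).
\]
Note that these are totals over the sample.

\begin{definition}[Anchored rule]
A rule $p\in\cP$ is \emph{anchored} on $S$ if
\begin{equation}\label{eq:anchor}
p=\max\{g_{x_i,p(x_i)}: i\in S,\ v_i\ge p(x_i)\},
\end{equation}
where an empty maximum is the zero rule.
\end{definition}

For any $p\in\cP$, the right side of \eqref{eq:anchor} is at most $p$ and agrees with $p$ on the samples who buy. Replacing $p$ by it therefore cannot decrease $R_S$.

\begin{lemma}\label{lem:lowest}
For each finite sample $S$, the function $R_S$ has a pointwise lowest maximizer $\hat p_S\in\cP$, and $\hat p_S$ is anchored on $S$.
\end{lemma}

The proof is in Appendix~\ref{app:lowest}. We also consider the following adaptation of the $c$-EO (empirically optimal) strategies of \cite{DMSWW25}.

\begin{definition}[Anchored $c$-EO]
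Let $c\in(0,1]$. A strategy is \emph{anchored $c$-EO} if it stops after an almost surely finite, adaptively chosen number $k\ge1$ of samples and selects a rule $p\in\cP$ that is anchored on $S_k$ and satisfies $R_{S_k}(p)\ge c\cdot\OPT(S_k)$.
\end{definition}

In the lattice of uniform prices, any price accepted by some sample is anchored. The definition thus includes every $c$-EO strategy of \cite{DMSWW25}.

Given the agents' strategies, let $\SSam$ and $\BSam$ be the expected gains from trade when the seller and the buyer, respectively, make the offer. The random-offerer mechanism obtains $\RO=\frac12(\SSam+\BSam)$.

\section{Main Result}

Throughout, $\gamma=10^{-8}$.

\begin{theorem}\label{thm:main}
Suppose that each agent chooses a rule from a pricing lattice, which may depend on the agent's own value. Assume one of the following.
\begin{itemize}
\item[(I)] The values $v_s$ and $v_b$ are independent.
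\item[(II)] The values are independent given $x$, and each lattice contains a rule that maximizes its agent's true expected profit among all rules.
\end{itemize}
If each agent fixes a sample size $k$ in advance and uses $\hat p_{S_k}$, then
\[
\RO\ge\frac1{2e}\cdot\FB.
\]
If the agents use arbitrary anchored $c$-EO strategies, then
\[
\RO\ge\frac{\gamma c^2}{2e}\cdot\FB.
\]
\end{theorem}

As in \cite{DMSWW25}, we pass through the profits of fully informed agents. For independent values, let
\[
\SPro=\E_{v_s}\Big[\sup_{r\ge0}\,r\Pr_{v_b}[v_b-v_s\ge r]\Big],\qquad
\BPro=\E_{v_b}\Big[\sup_{r\ge0}\,r\Pr_{v_s}[v_b-v_s\ge r]\Big].
\]
The next lemma is the bilateral case of inequality (1) in \cite{BWZ26}. In that case their optimal one-sided auctions are posted prices \cite{Mye81}.

\begin{lemma}[\cite{BWZ26}]\label{lem:bwz}
For independent nonnegative $v_s,v_b$ with finite means, $\FB\le\frac e2(\SPro+\BPro)$.
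\end{lemma}

Our technical results are the next two theorems, proved in Sections~\ref{sec:exact} and~\ref{sec:robust}. Both hold for every pricing lattice $\cP$ and every distribution $F$ on $X\times\mathbb R$.

\begin{theorem}\label{thm:exact}
For every $k\ge1$,
\[
\E\big[\Wel(\hat p_{S_k})\big]\ \ge\ \frac12\cdot\frac{\E[\OPT(S_{k+1})]}{k+1}\ \ge\ \frac12\cdot\Rev^*.
\]
The constant $\frac12$ cannot be improved, already for $k=1$ and uniform prices.
\end{theorem}

\begin{theorem}\label{thm:robust}
Fix $c\in(0,1]$ and a measurable $p^*\in\cP$. With probability at least $\frac12$ over the stream of samples, the following holds simultaneously for all $k\ge1$. Every rule $p$ that is anchored on $S_k$ and has $R_{S_k}(p)\ge c\cdot\OPT(S_k)$ satisfies
\[
\Wel(p)\ge\gamma c^2\cdot\Rev(p^*).
\]
Consequently, every anchored $c$-EO strategy has expected welfare at least $\frac12\gamma c^2\cdot\Rev^*$.
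\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi_s$ and $\Pi_b$ be the expectations of $\Rev^*$ for the seller and the buyer, taken over their own values. By Theorems~\ref{thm:exact} and~\ref{thm:robust},
\[
\RO\ge\frac\kappa2(\Pi_s+\Pi_b),
\]
with $\kappa=1/2$ for the first behavior and $\kappa=\gamma c^2/2$ for the second. It suffices to show that $\Pi_s+\Pi_b\ge\frac2e\FB$.

Under (I), the lattices contain the constants, so $\Pi_s\ge\SPro$ and $\Pi_b\ge\BPro$, and Lemma~\ref{lem:bwz} applies. Under (II), $\Pi_s$ and $\Pi_b$ are the averages over $x$ of $\SPro$ and $\BPro$ for the instance conditioned on $x$. Apply Lemma~\ref{lem:bwz} to each conditional instance and average.
\end{proof}

The following proposition, proved in Appendix~\ref{app:limits}, marks the limits of these results.

\begin{proposition}\label{prop:limits}
For every $\varepsilon\in(0,\frac14)$, there are a sample size $k$ and a distribution on which the uniform price $1$ earns revenue $1$, such that the expected welfare is at most $7\varepsilon$ for each of the following:
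\begin{itemize}
\item[(a)] some choice of unanchored empirical optimum in a pricing lattice;
\item[(b)] every choice of empirical optimum in some class that contains the constants and is closed under suprema;
\item[(c)] every choice of empirical optimum in some class that contains the constants and is closed under infima.
\end{itemize}
Moreover, for all $K>1$ and $k$, there is a pricing lattice on which every algorithm with $k$ samples has expected revenue at most $\frac{2}{1+\ln K}\Rev^*$ for some distribution with values in $[1,K]$.
\end{proposition}

\section{The Lowest Empirical Optimum}\label{sec:exact}

Theorem~\ref{thm:exact} follows from a deterministic inequality. For a set $J$ of indices, write $v(J)=\sum_{j\in J}v_j$.

\begin{lemma}\label{lem:loo}
Let $S=((x_i,v_i))_{i\in[n]}$ be any sample, and let $q_i=\hat p_{S-i}$ be the lowest empirical optimum when point $i$ is left out. Let $A=\{i:v_i\ge q_i(x_i)\}$. Then
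\[
\OPT(S)\le2\,v(A).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact} assuming Lemma~\ref{lem:loo}]
Take $S=S_{k+1}$. Each point $i$ is independent of $q_i$, and $q_i$ has the law of $\hat p_{S_k}$. Hence $\E[v(A)]=(k+1)\E[\Wel(\hat p_{S_k})]$, which gives the first inequality. The second holds because $\E[\OPT(S)]\ge\E[R_S(p)]=(k+1)\Rev(p)$ for each fixed $p\in\cP$.

For tightness, use uniform prices, one sample, and $v$ uniform on $[1,1+\varepsilon]$. The price equals the sample, so the item sells with probability $\frac12$. The expected welfare is at most $(1+\varepsilon)/2$, while $\Rev^*\ge1$.
\end{proof}

To prove the lemma, we split the points outside $A$ into two groups. The values of the first group are offset by the surplus that any rule must leave to the buyers. Each point of the second group is matched to its own point of $A$ with a higher value.

Points with $v_i\le0$ contribute nothing to any revenue or to $v(A)$. We delete them and assume that all values are positive.

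\subsection{Covered Sets}

For $J\subseteq[n]$ and $p\in\cP$, define
\[
\Delta_J(p)=\sum_{j\in J}v_j\,\ind{v_j\ge p(x_j)}-\sum_{i\in[n]}(v_i-p(x_i))^+.
\]
Revenue is welfare minus buyer surplus, so $\Delta_{[n]}=R_S$. Call $J$ \emph{covered} if $\Delta_J(p)\le0$ for every $p\in\cP$. The empty set is covered. Since $R_S\le\Delta_J+v([n]\setminus J)$,
\begin{equation}\label{eq:covered}
\OPT(S)\le v([n]\setminus J)\qquad\text{for every covered }J.
\end{equation}
The function $\Delta_J$ is upper semicontinuous and $\cP$ is compact (Appendix~\ref{app:lowest}), so $\Delta_J$ has a maximizer.

\begin{lemma}\label{lem:compare}
If $\pi$ maximizes $\Delta_J$ over $\cP$ and $i\notin J$, then $q_i\le\pi$.
\end{lemma}

\begin{proof}
Write $\wedge$ and $\vee$ for the pointwise minimum and maximum. Each term of $\Delta_J$ depends on a single price, so
\[
\Delta_J(q_i\wedge\pi)-\Delta_J(q_i)=\Delta_J(\pi)-\Delta_J(q_i\vee\pi)\ge0.
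\]
In addition,
\[
R_{S-i}(p)-\Delta_J(p)=(v_i-p(x_i))^++\sum_{l\notin J\cup\{i\}}v_l\,\ind{v_l\ge p(x_l)}
\]
is nonincreasing in $p$. Therefore $R_{S-i}(q_i\wedge\pi)\ge R_{S-i}(q_i)$. As $q_i$ is the lowest maximizer of $R_{S-i}$, we get $q_i\le q_i\wedge\pi\le\pi$.
\end{proof}

\subsection{Matching the Remaining Points}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Start with $I=U=\emptyset$, and process the points outside $A$ in nondecreasing order of value. When $j$ is processed, let $J_j=I\cup\{j\}$. Add $j$ to $I$ if $J_j$ is covered, and to $U$ otherwise. The final set $I$ is covered, so \eqref{eq:covered} gives
\[
\OPT(S)\le v(A)+v(U).
\]
It remains to prove that $v(U)\le v(A)$.

Fix $j\in U$, and let $\pi$ maximize $\Delta_{J_j}$. Then $\Delta_{J_j}(\pi)>0\ge\Delta_{J_j\setminus\{j\}}(\pi)$, so $j$ buys under $\pi$. By Lemma~\ref{lem:compare}, $j$ also buys under $q_i$ for every $i\notin J_j$. The set $J_j$ contains no other point of $U$ and no point of value above $v_j$. Thus
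\begin{equation}\label{eq:buys}
j\text{ buys under }q_i\quad\text{whenever }v_i>v_j\text{ or }i\in U\setminus\{j\}.
\end{equation}

On the other hand, $q_j$ excludes $j$, because $j\notin A$. Since $q_j$ is anchored, there is an index $i=\phi(j)$ such that
\[
t_j:=q_j(x_i)\le v_i\qquad\text{and}\qquad g_{x_i,t_j}(x_j)>v_j.
\]
By (G1), $v_i\ge t_j>v_j$. By (G2),
\begin{equation}\label{eq:forces}
\text{every }p\in\cP\text{ with }p(x_i)\ge t_j\text{ excludes }j.
\end{equation}
The rule $q_i$ does not exclude $j$, by \eqref{eq:buys}. Hence $q_i(x_i)<t_j\le v_i$, and so $i\in A$.

Finally, suppose that $\phi(j)=\phi(j')=i$ for distinct $j,j'\in U$, with $t_j\le t_{j'}$. Then $q_{j'}(x_i)=t_{j'}\ge t_j$, so $q_{j'}$ excludes $j$ by \eqref{eq:forces}. This contradicts \eqref{eq:buys}. Therefore $\phi$ is an injection from $U$ to $A$ with $v_{\phi(j)}>v_j$, and $v(U)\le v(A)$.
\end{proof}

\section{Approximate Optimality and Adaptive Stopping}\label{sec:robust}

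We now prove Theorem~\ref{thm:robust}. Leaving one point out no longer suffices, since the agent may choose among many rules and many stopping times. We need a bound that holds for all of these choices at once.

Consider any $k$ and any rule $p$ anchored on $S_k$. Let $D\subseteq[k]$ be the set of samples who buy, and let $Q\subseteq[k]$ be the set of excluded samples with positive value. The \emph{shadow} of $i\in D$ is
\[
B_i=\{(x,v):g_{x_i,p(x_i)}(x)>v\}.
\]
By \eqref{eq:anchor}, a point of positive value is excluded exactly when it lies in some shadow. By (G1), every point of $B_i$ has value less than $v_i$. For $j\in Q$, let
\[
V_j=\max\{v_i: i\in D,\ (x_j,v_j)\in B_i\}>v_j.
\]

The argument has three steps.
\begin{enumerate}
\item In Section~\ref{sec:excluded}, we bound a weighted count of the excluded samples by the empirical optimum. This count will play the role of a complexity measure.
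\item In Section~\ref{sec:single}, we fix a threshold $t$ and bound from below the true probability of selling to a value above $t$. The idea is that at least half of the samples who buy can be found by searching only in regions where everyone buys.
\item In Section~\ref{sec:sum}, we sum this bound over a geometric sequence of thresholds.
\end{enumerate}

\subsection{The Excluded Samples}\label{sec:excluded}

\begin{lemma}\label{lem:excluded}
For every rule anchored on $S_k$, we have $\sum_{j\in Q}v_j^2/V_j\le2\,\OPT(S_k)$.
\end{lemma}

\begin{proof}
For $\alpha\in[0,1]$, the rule
\[
p_\alpha=\max_{i\in D}\,\min\{g_{x_i,p(x_i)},\,\alpha v_i\}
\]
belongs to $\cP$. Fix $j\in Q$ and $\alpha\le v_j/V_j$, and evaluate each term of the maximum at $x_j$. If $j$ is outside the shadow of $i$, the term is at most $v_j$. If $j$ is inside it, the term equals $\alpha v_i\le\alpha V_j\le v_j$. Hence $j$ buys under $p_\alpha$ and pays at least $\alpha V_j$. It follows that
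\[
\OPT(S_k)\ge\int_0^1R_{S_k}(p_\alpha)\,d\alpha\ge\sum_{j\in Q}\int_0^{v_j/V_j}\alpha V_j\,d\alpha=\sum_{j\in Q}\frac{v_j^2}{2V_j}.\qedhere
\]
\end{proof}

\subsection{A Single Threshold}\label{sec:single}

For $t>0$, let $D_t$ and $Q_t$ consist of the members of $D$ and $Q$ with value above $t$. Put
\[
N_t=|D_t|+|Q_t|,\qquad m_t=\Pr_F[v>t\text{ and }v\ge p(x)],\qquad \lambda=\frac{4e^{12}}{c}.
\]

\begin{lemma}\label{lem:threshold}
Fix $t>0$ and $\eta\in(0,1)$. With probability at least $1-2\eta$, for every $k$ and every rule $p$ anchored on $S_k$,
\begin{equation}\label{eq:threshold}
2\lambda k\,m_t\ \ge\ 6|D_t|-\sum_{i\in D_t}\ln\frac{v_i}t-c\sum_{j\in Q_t}\frac t{V_j}-4\sqrt{N_t}-(\lambda+1)\ln\frac1\eta.
\end{equation}
\end{lemma}

\begin{proof}
The inequality is trivial when $D_t$ is empty, so we may assume that $q=\Pr_F[v>t]$ is positive. Give each sample an independent uniform tag in $[0,1]$, used only to break ties. Let $G$ be the law of a tagged sample conditioned on $v>t$. It is a distribution on $\Omega=X\times(t,\infty)\times[0,1]$, and we view shadows as subsets of $\Omega$. Let $Z_N$ be the first $N$ samples in the stream with value above $t$. These are $N$ independent draws from $G$.

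\paragraph{A randomized exploration.}
The following procedure takes a finite set $Z\subset\Omega$ with distinct tags. It does not depend on $p$ or $k$. It maintains an unexplored region $\mathcal U$, initially $\Omega$. A \emph{scan} in a given order finds the first point of $Z\cap\mathcal U$ and removes from $\mathcal U$ everything up to and including that point. If there is no such point, the scan fails and removes all of $\mathcal U$. Round $\ell=1,2,\dots$ has two parts.
\begin{enumerate}
\item \emph{Sweep.} Scan once in decreasing order of value, breaking ties by tag. Stop if the scan fails. Otherwise, let $(x^*_\ell,v^*_\ell)$ be the point found, and let $Y_\ell$ be the $G$-mass removed.
\item \emph{Expand.} Define
\[
\tau(x,v)=\sup\{s\ge0:g_{x^*_\ell,s}(x)\le v\}\in[0,\infty],\qquad \beta_\ell=\frac{ct}{v^*_\ell}<1.
\]
Draw an integer $n_\ell\ge0$ with $\Pr[n_\ell=n]=(1-e^{-\beta_\ell})e^{-\beta_\ell n}$. Scan $n_\ell+1$ times in increasing lexicographic order of $(\tau,v,\text{tag})$.
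\end{enumerate}
For $N\ge1$, define
\[
h_N(Z)=\sum_{a\ge1}2^{-a}\,\E\Big[\ind{\text{the first $a$ sweeps succeed}}\prod_{\ell=1}^a\lambda e^{-\lambda NY_\ell}\Big],
\]
where the expectation is over $n_1,n_2,\dots$ only.

\paragraph{Sweeps are unlikely to be short.}
Suppose first that $Z$ is a Poisson process with intensity $NG$. The order of each scan is determined by the past, and ties have measure zero because of the tags. Given the first point in such an order, the points after it again form a Poisson process with the same intensity; this follows from the Mecke formula \cite[Theorem~4.1]{LP17}. By induction over the scans, given the past, $Z\cap\mathcal U$ is a Poisson process with intensity $NG$ restricted to $\mathcal U$.

Thus, given the past, $NY_\ell$ has density $e^{-y}$ on $[0,NG(\mathcal U)]$, and the remaining probability corresponds to failure. Each factor in the product, multiplied by the indicator that its sweep succeeds, has conditional expectation at most $\int_0^\infty\lambda e^{-\lambda y}e^{-y}\,dy\le1$. Therefore $\E[h_N(Z)]\le1$.

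The Poisson process has exactly $N$ points with probability $e^{-N}N^N/N!\ge1/(e\sqrt N)$. Conditioned on this event, it has the law of $Z_N$. Hence $\E[h_N(Z_N)]\le e\sqrt N$. By Markov's inequality and $\sum_N1/(2N^2)<1$, with probability at least $1-\eta$,
\begin{equation}\label{eq:hbound}
h_N(Z_N)\le\frac{2eN^{5/2}}\eta\le\frac{e^{4\sqrt N}}\eta\qquad\text{for all }N\ge1.
\end{equation}

Also, $N_t$ counts the values above $t$ in $S_k$, and $1+(e-1)q\le e^{2q}$. So $\exp(N_t-2qk)$ is a nonnegative supermartingale in $k$. By Ville's maximal inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:count}
N_t\le2qk+\ln(1/\eta)\qquad\text{for all }k.
\end{equation}
From now on, assume \eqref{eq:hbound} and \eqref{eq:count}.

\paragraph{Following a given rule.}
Fix $k$ and an anchored $p$ with $D_t\ne\emptyset$. Let $N=N_t$, so that $Z_N$ consists of the samples in $D_t\cup Q_t$. We choose outcomes $n_1,n_2,\dots$ of the exploration of $Z_N$ that maintain the following invariant between rounds:
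\begin{center}
\emph{the shadow of every member of $D_t$ found so far is disjoint from $\mathcal U$.}
\end{center}
We continue as long as some member of $D_t$ has not been found. Such a member lies in $\mathcal U$, so the next sweep succeeds.

Consider any point of $\Omega$ removed by this sweep. By the invariant, it is not in the shadow of a member of $D$ found earlier. Every other member of $D$ has value at most $v^*_\ell$, while the removed point has value at least $v^*_\ell$, so it is not in those shadows either. Hence \emph{the entire swept region buys under $p$}. In particular, the sample $i$ found by the sweep belongs to $D_t$.

By (G3), $B_i=\{\tau<p(x_i)\}$, which is an initial segment of the order used in the expansion. Choose $n_\ell$ to be the number of samples in $B_i\cap\mathcal U$. The first $n_\ell$ scans find exactly these samples. Each such sample $j$ is in $Q_t$. It lies in $B_i$ and in no shadow of a member of $D$ found earlier, so $V_j=v^*_\ell$.

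The last scan removes the rest of $B_i$ and finds at most one more sample $j$. If $j\in D_t$, we must check that $B_j$ has been removed as well. For any $s>\tau(x_j,v_j)$,
\[
g_{x_i,s}(x_j)>v_j\ge p(x_j),
\]
so $g_{x_i,s}\ge g_{x_j,p(x_j)}$ by (G2). Every $(x,v)\in B_j$ then has $g_{x_i,s}(x)>v$. It follows that $\tau(x,v)\le\tau(x_j,v_j)$, which is also trivially true if $\tau(x_j,v_j)=\infty$. Since moreover $v<v_j$, all of $B_j$ precedes $j$ in the order and has been removed. The invariant is preserved.

Let $a$ be the number of rounds needed to find all of $D_t$. Each round finds at most two members of $D_t$, no sample is found twice, and the swept regions are disjoint. Therefore
\begin{equation}\label{eq:run}
a\ge\frac{|D_t|}2,\qquad
\sum_{\ell\le a}\ln\frac{v^*_\ell}t\le\sum_{i\in D_t}\ln\frac{v_i}t,\qquad
\sum_{\ell\le a}\beta_\ell n_\ell\le c\sum_{j\in Q_t}\frac t{V_j},\qquad
\sum_{\ell\le a}Y_\ell\le\frac{m_t}q.
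\end{equation}

\paragraph{Combining the bounds.}
Keep only the contribution of these outcomes to the $a$-th term of $h_N$. Using $1-e^{-\beta_\ell}\ge\beta_\ell/2$ and $\lambda\beta_\ell/4=e^{12}t/v^*_\ell$, we obtain
\[
h_N(Z_N)\ge\prod_{\ell=1}^a\Big(\frac{e^{12}\,t}{v^*_\ell}\cdot e^{-\beta_\ell n_\ell}\cdot e^{-\lambda NY_\ell}\Big).
\]
Taking logarithms and applying \eqref{eq:hbound} and \eqref{eq:run} gives
\[
\lambda N\frac{m_t}q\ge6|D_t|-\sum_{i\in D_t}\ln\frac{v_i}t-c\sum_{j\in Q_t}\frac t{V_j}-4\sqrt N-\ln\frac1\eta.
\]
Since $m_t\le q$, inequality \eqref{eq:count} gives $Nm_t/q\le2km_t+\ln(1/\eta)$. This proves \eqref{eq:threshold}.
\end{proof}

\subsection{Summing over Thresholds}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Anchored rules are bounded, so their welfare is infinite if $\E[v^+]=\infty$. The claim is also trivial if $\Rev(p^*)=0$. We may thus assume that $0<\rho:=\Rev(p^*)\le\E[v^+]<\infty$. Let $\theta=\gamma c^2$ and $M=\inf\{y\ge0:\E[v\,\ind{v>y}]\le\theta\rho\}$. Then $0<M<\infty$ and
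\[
\E[v\,\ind{v>M}]\le\theta\rho\le\E[v\,\ind{v\ge M}].
\]
Consider three events.
\begin{itemize}
\item[(i)] For all $k$, $\;T_k:=\sum_{i\le k}v_i\,\ind{v_i>M}\le8\theta\rho k$. The averages $T_k/k$ form a reverse martingale, so by Doob's maximal inequality this fails with probability at most $\frac18$.

\item[(ii)] For all $k$, $\;\OPT(S_k)\ge0.6(1-\theta)\rho k-M\ln8$. To see this, let $\xi_i=p^*(x_i)\,\ind{p^*(x_i)\le v_i\le M}$. These variables lie in $[0,M]$ and have mean $\mu\ge(1-\theta)\rho$. Since $e^{-y}\le1-0.6y$ on $[0,1]$, the process $\exp\big((0.6\mu k-\sum_{i\le k}\xi_i)/M\big)$ is a supermartingale. As $\OPT(S_k)\ge\sum_{i\le k}\xi_i$, Ville's inequality bounds the failure probability by $\frac18$.

\item[(iii)] The conclusion of Lemma~\ref{lem:threshold} holds with $t_r=2^{-r}M$ and $\eta_r=2^{-r-3}$, for every $r\ge1$. This fails with probability at most $2\sum_r\eta_r=\frac14$.
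\end{itemize}
With probability at least $\frac12$, all three hold. Assume so, and fix $k$ and $p$ as in the theorem.

If no value in $S_k$ exceeds $M$, then $p\le M$ by anchoring, and $\Wel(p)\ge\theta\rho$ as required.

Otherwise, $M\le T_k\le8\theta\rho k$. Write $\OPT=\OPT(S_k)$ and $W=v(D)$, so that $W\ge R_{S_k}(p)\ge c\cdot\OPT$. By (ii),
\begin{equation}\label{eq:scales}
\OPT\ge\frac{\rho k}2,\qquad\text{and hence}\qquad M\le T_k\le16\gamma c^2\,\OPT\le16\gamma cW.
\end{equation}
Multiply \eqref{eq:threshold} at threshold $t_r$ by $t_r$ and sum over $r$. We bound the terms in turn.

For $v>0$, the sum $\sum_{r:t_r<v}t_r$ is at most $2v$, and it is at least $v$ when $v\le M$. Therefore
\[
\sum_rt_rm_{t_r}\le2\,\Wel(p),\qquad \sum_rt_r|D_{t_r}|\ge W-T_k\ge0.99\,W.
\]
If $\alpha v$ is the largest threshold below $v$, then $\sum_{r:t_r<v}t_r\ln(v/t_r)=2\alpha\ln(2/\alpha)\,v\le(4/e)v$. Therefore
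\[
\sum_rt_r\sum_{i\in D_{t_r}}\ln\frac{v_i}{t_r}\le1.5\,W.
\]
Since $\sum_{r:t_r<v}t_r^2\le\frac43v^2$, Lemma~\ref{lem:excluded} gives
\[
c\sum_rt_r\sum_{j\in Q_{t_r}}\frac{t_r}{V_j}\le\frac{4c}3\sum_{j\in Q}\frac{v_j^2}{V_j}\le\frac{8c}3\,\OPT\le2.7\,W.
\]
The uniform price $t$ shows that $N_t\le\OPT/t$. Together with \eqref{eq:scales}, this yields
\[
4\sum_rt_r\sqrt{N_{t_r}}\le4(1+\sqrt2)\sqrt{M\cdot\OPT}\le40\sqrt\gamma\,W\le0.01\,W.
\]
Finally, $(\lambda+1)c<6.6\cdot10^5$, so \eqref{eq:scales} also gives
\[
(\lambda+1)\sum_rt_r\ln\frac1{\eta_r}=5\ln2\cdot(\lambda+1)M\le0.4\,W.
\]
Combining these estimates,
\[
4\lambda k\,\Wel(p)\ge(5.94-1.5-2.7-0.01-0.4)\,W\ge W\ge\frac{c\rho k}2.
\]
Thus $\Wel(p)\ge c^2\rho/(32e^{12})\ge\gamma c^2\rho$.

Welfare is always nonnegative, so an anchored $c$-EO strategy has expected welfare at least $\frac12\gamma c^2\Rev(p^*)$. Taking the supremum over $p^*$ proves the last claim.
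\end{proof}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:lowest}}\label{app:lowest}

The pointwise limit of a convergent net in $\cP$ equals its limit inferior, which is a supremum of infima and so lies in $\cP$. Thus $\cP$ is closed in the compact space $[0,\infty]^X$. Each function $y\mapsto y\,\ind{v_i\ge y}$ is upper semicontinuous on $[0,\infty]$, so the maximizers of $R_S$ form a nonempty closed set.

The identity
\[
R_S(p\wedge p')+R_S(p\vee p')=R_S(p)+R_S(p')
\]
shows that this set is closed under finite minima. Its infimum $\hat p_S$ is the limit of the net of these finite minima, and is therefore a maximizer. For $p=\hat p_S$, the right side of \eqref{eq:anchor} is a maximizer that is at most $\hat p_S$, so it equals $\hat p_S$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

With probability $\varepsilon$, the buyer is \emph{high}: his feature is uniform on $[0,1]$ and his value is $3$. Otherwise he is \emph{low}: his feature is uniform on a separate set of $n$ elements and his value is $1$.

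Let $H^*$ and $L^*$ be the sets of high and low features in the sample, and let $h=|H^*|$. Almost surely no high feature repeats. Choose $k$ so that $2\le h\le k/3$ with probability at least $1-\varepsilon$, and take $n\ge k/\varepsilon$. We show in each case that, on this event, the chosen rule sells to at most $k$ low features. Its welfare is then at most $4\varepsilon$. Welfare never exceeds $3$, so its expectation is at most $7\varepsilon$.

\paragraph{(a) Without anchoring.}
Take the lattice of all rules. Charge each sampled feature its value, and charge every other feature the average sampled value. This rule is empirically optimal, and the average exceeds $1$.

\paragraph{(b) Suprema only.}
For each set $T$ of at most $k$ features, let $p_T$ charge the buyer's value on $T$ and $4$ elsewhere. Take all suprema of these rules and constants. The rule $p_{H^*\cup L^*}$ extracts the full value of the sample, and no constant does. So every empirical optimum is at least some $p_T$.

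\paragraph{(c) Infima only.}
Assign distinct, sufficiently small numbers $\delta_L>0$ to the sets $L$ of at most $k$ low features. For a set $H$ of high features with $2\le|H|\le k$, let $p_{H,L}$ charge $1$ on $L$, $\;2+|H|^{-1/2}$ on $H$, and $2$ elsewhere. Then raise its price at $\min H$ by $\delta_L$ and lower its price at $\max H$ by $\delta_L$. Prices on $H$ remain in $(2,3)$. Take all infima of these rules and constants.

The rule $p_{H^*,L^*}$ earns $(k-h)+(2h+\sqrt h)$ on the sample, while a constant earns at most $k$. So an empirical optimum $p$ is an infimum involving at least one rule $p_{H,L}$. The low samples pay at most $k-h$, so the prices of $p$ on $H^*$ sum to at least $2h+\sqrt h$.

The prices of $p_{H,L}$ on $H^*$ sum to exactly $2h+\sqrt h$ if $H=H^*$. Otherwise they sum to at most
\[
2h+\frac{|H\cap H^*|}{\sqrt{|H|}}+\delta_L<2h+\sqrt h,
\]
provided that the numbers $\delta_L$ are small enough in terms of $k$. Hence every rule $p_{H,L}$ in the infimum has $H=H^*$ and agrees with $p$ on $H^*$. This determines $\delta_L$, so only one set $L$ occurs. Any constant in the infimum exceeds $2$. Therefore $p$ charges $2$ to every low feature outside $L$.

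\paragraph{Revenue cannot be learned.}
Take the lattice of all rules on $n\ge kK$ equally likely features. Feature $x$ has a fixed value $f(x)$. Draw the numbers $f(x)\in[1,K]$ independently, with $\Pr[f(x)\ge y]=1/y$ for $y\in[1,K]$. Averaged over $f$, the optimal revenue is $1+\ln K$. Any price for an unsampled feature earns at most $1$ in expectation, so any algorithm earns at most $1+kK/n\le2$ on average. Some choice of $f$ therefore gives a ratio of at most $2/(1+\ln K)$. \qed

\end{document}
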